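# One random vertex subset canonizes every graph: a complete quantum kernel over all subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum computer can place the features of all $2^n$ vertex subsets of a graph in superposition, and it can remove the subset index efficiently when the features occupy $O(\log n)$ qubits. We show that such a kernel can be complete, meaning that it distinguishes every two non-isomorphic graphs, with features that are isomorphism invariant and computable in polynomial time. The main step is a theorem on graph isomorphism: for every graph, marking a uniformly random set of vertices gives a structure that can be canonically labelled in polynomial time with high probability. The same holds when each vertex is marked with probability only $2^{-(\log n)^{c}}$, for an absolute constant $c>0$. Reaching probability $n^{-\varepsilon}$ would put graph isomorphism in P. The resulting kernel uses $n$ index qubits and $2\log_2 n+O(1)$ feature qubits, and index removal succeeds with probability at least $1/2$.

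## Introduction

A graph kernel is called complete if its feature vector determines the graph up to isomorphism [1]. An incomplete kernel forces every classifier built on it to confuse some pair of different graphs.

Kishi, Satoh, Raymond, Yamamoto and Sakakibara [2] proposed the feature state
$$|G\rangle\propto\sum_{x\in\{0,1\}^n}|E(G,x)\rangle, \tag{1}$$
where $x$ selects a set of vertices and $E(G,x)$ is a short feature. They showed that this state can be prepared efficiently when the features have polynomial range. Their experiments led them to suggest that little information per subgraph is needed once all subgraphs are present. This raises the question of whether (1) can be complete. Taking $E(G,x)$ to be a hash of a canonical form would suffice, but the best general algorithm for canonical forms takes quasipolynomial time [3]. We therefore ask whether the subset $x$ itself makes canonization easy.

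Randomness is known to help in other forms. Random vertex identifiers make graph neural networks universal [4], and equivariant quantum circuits can simulate this construction [5]. Distinct identifiers need $\Omega(\log n)$ bits per vertex. With a fixed number of random colours, colour refinement can need exponentially many trials [6]. Sampled homomorphism counts give representations that are complete in expectation [7], and other quantum graph invariants are studied in [8, 9].

The closest earlier work concerns canonical labelling. Babai, Erdős and Selkow [10] canonized almost all graphs. Anastos, Kwan and Moore [11] proved that every graph can be canonized in polynomial time, with high probability, after each vertex pair is flipped with probability $100/n$. That perturbation changes $\Theta(n)$ edges and has entropy $\Theta(n\log n)$.

Here we prove that one random bit per vertex suffices for every graph, with no change to its edges. The bits may be so biased that their total entropy is $o(n)$. We then use this result to construct a complete kernel of the form (1).

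## Results

### Canonical labelling from one random subset

Let $G$ be a simple graph on $n\ge2$ vertices. We identify $x\in\{0,1\}^n$ with a set of *marked* vertices. An isomorphism of marked graphs must preserve this set. For $0<p\le1/2$, put
$$h=\lceil 100\,p^{-1}\ln n\rceil .$$
Our main result is the following (the proof is given in the Supplementary Information).

**Theorem 1.** *There is a deterministic algorithm that, given $G$, $x$ and $h$, runs in time $n^{O(1)}\exp((\log h)^{O(1)})$ and returns a value $\operatorname{can}(G,x)$ with these properties.*

1. *The value is either a failure symbol $\bot$ or a marked graph on $\{1,\dots,n\}$ isomorphic to $(G,x)$.*
2. *Isomorphic marked graphs receive the same value.*
3. *For every $G$, if the vertices are marked independently with probability $p$, then $\Pr[\operatorname{can}(G,x)=\bot]\le1/n$.*

*In particular, there is an absolute constant $c>0$ such that the running time is polynomial whenever $p\ge2^{-(\log n)^c}$.*

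The algorithm refines a partition of the vertices. The partitions it visits depend only on $G$, and the marks serve to put their parts in a canonical order. To separate two vertices with high probability, it needs about $h$ linearly independent counts of marked vertices. A highly regular graph provides only a few such counts.

We obtain more counts by selecting reference vertices. Each selection maximizes a linear function of $x$ over a set of candidates. This reuses the bits that will later be counted, so the counts are not independent of the selection. The key estimate is that the expected number of nearly maximizing sequences of each length is at most 3. It bounds both the running time and the effect of this dependence.

We then show that, when no such refinement is available, the graph either decomposes or reduces to problems on $h^{O(1)}$ points. Babai's algorithm [3] is applied only to these small problems.

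### Toy example

Let $G$ be the line graph of the complete graph $K_m$, so that $x$ is a random graph on $m$ points. The number of marked neighbours of $a=\{i,j\}$ is essentially the sum of the degrees of $i$ and $j$ in $x$. This number has too few values to distinguish all vertices of $G$, but its maximum singles out a vertex or a few tied vertices.

To separate $u=\{1,2\}$ from $u'=\{2,3\}$, we repeatedly take a maximizing pair $\{i,j\}$ disjoint from the earlier ones. Each new pair cuts $\{1,i\}$ and $\{1,j\}$ out of the neighbourhood of $u$ and so supplies a new count. In this example the procedure resembles the use of high-degree vertices in [10]. The proof finds a replacement for the degrees in an arbitrary graph.

### A complete kernel

Take $p=1/2$ and encode $\operatorname{can}(G,x)$ as an integer in $[0,2^{n^2}]$. We compress this integer into a quantum fingerprint [12], using the powering construction of [13].

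Let $r$ be a power of two with $4n^2\le r<8n^2$. Choose independent uniform elements $\alpha_j,y_j\in\mathbb F_{2^{n^2+2}}$ for $j=1,\dots,r$. This *seed* is chosen once for all $n$-vertex graphs. Put $b_j(i)=\langle\alpha_j^i,y_j\rangle$, where the inner product is taken modulo 2 in a fixed basis, and define
$$|E(G,x)\rangle=\frac1{\sqrt r}\sum_{j=1}^r|j\rangle\,|b_j(\operatorname{can}(G,x))\rangle .$$
By Theorem 1, this state depends only on the isomorphism type of $(G,x)$. A circuit of polynomial size prepares it from $|x\rangle$ and uncomputes its work space.

As in [2], we prepare $2^{-n/2}\sum_x|x\rangle|E(G,x)\rangle$, apply $H^{\otimes n}$ to the index register, and post-select on $0^n$. The unnormalized result is
$$\frac1{2^n\sqrt r}\sum_{j,b}f_G(j,b)\,|j\rangle|b\rangle,\qquad f_G(j,b)=\#\{x:b_j(\operatorname{can}(G,x))=b\}.$$
Since $f_G(j,0)+f_G(j,1)=2^n$, its squared norm is at least $1/2$. Let $|G\rangle$ be the normalized state.

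Suppose that $G\not\cong G'$. Let $\delta(i)$ be the number of $x$ with $\operatorname{can}(G,x)=i$, minus the corresponding number for $G'$. Some value obtained from $G$ is a marked copy of $G$, and it cannot be obtained from $G'$. Hence $\delta\ne0$.

Divide $\delta$ by the largest power of two dividing all its entries. Then $\sum_i\delta(i)z^i$ is nonzero modulo 2, so it is nonzero at $\alpha_j$ with probability at least $3/4$. It follows that $\sum_i\delta(i)b_j(i)$ is odd with probability at least $3/8$, in which case $f_G(j,1)\ne f_{G'}(j,1)$.

The probability that any non-isomorphic pair has $f_G=f_{G'}$ is therefore at most $2^{n^2}(5/8)^r\le2^{-n^2}$. All the vectors $f_G$ have the same coordinate sum, so distinct vectors give distinct states. We have proved the following.

**Theorem 2.** *The state $|G\rangle$ has $2\log_2n+O(1)$ qubits and is prepared with probability at least $1/2$ by a polynomial-size circuit with $n$ index qubits. For all but a $2^{-n^2}$ fraction of seeds,*
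$$\langle G|G'\rangle=1\iff G\cong G'$$
*holds simultaneously for all $n$-vertex graphs $G,G'$.*

### Limits on improvement

The marking probability cannot be reduced to $n^{-\varepsilon}$ in polynomial time unless graph isomorphism is in P. Given a graph $H$ on $k$ vertices, add isolated vertices until $n=\lceil(4k)^{1/\varepsilon}\rceil$. With probability at least $3/4$, no vertex of $H$ is marked. The algorithm must therefore succeed when $H$ is unmarked and some number $j$ of the added vertices are marked. Its output for the least such $j$ is a complete invariant of $H$, computable in polynomial time.

Weisfeiler–Leman refinement of any fixed dimension does not identify all randomly marked graphs, even at $p=1/2$. Take a disjoint union of Cai–Fürer–Immerman graphs [14], each on about $\sqrt{\log n}$ vertices. With high probability one copy is unmarked. For large $n$, replacing that copy by its twisted version is invisible to the refinement.

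## Discussion

Theorem 2 shows that the short feature register needed for index removal places no restriction on which graphs can be distinguished. Theorem 1 says more about the uncompressed features: for every graph, almost every single term of the superposition already yields a copy of the graph, by an invariant polynomial-time computation.

We do not obtain an efficient isomorphism test or a quantum speedup. Independent markings of the same graph are usually non-isomorphic. Moreover, the integrality of $f_G$ guarantees only $1-\langle G|G'\rangle\ge2^{-O(n)}$ for non-isomorphic graphs. An inverse-polynomial gap for these features would let a classical sampler decide graph isomorphism. The constants in our proof are also far too large for practical use.

Our features use the position of $x$ inside $G$, whereas the concrete features in [2] depend only on the induced subgraph $G[x]$. We leave open whether a random induced subgraph of every graph can be canonized in polynomial time without access to the unmarked vertices.

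## Supplementary Information

We first deduce Theorem 1 from three refinement rules and a terminal procedure, and then construct them. We assume that $n$ exceeds a sufficiently large absolute constant, since smaller inputs can be canonized by exhaustive search. We use
$$h\ge\max(200,\,1/p,\,\log_2n),\qquad(1-p)^{h/2}\le n^{-50}.$$

### Notation and known results

A *coherent configuration* on $U$ is a colouring $c$ of $U\times U$ with three properties:

- diagonal colours occur only on the diagonal;
- $c(u,w)$ determines $c(w,u)$;
- the number of $z$ with a prescribed pair $(c(u,z),c(z,w))$ depends only on $c(u,w)$.

The Weisfeiler–Leman algorithm [15] computes the coarsest coherent refinement of a colouring in polynomial time, with canonically ordered colours.

The colour classes are the *basis relations*. The diagonal colours partition $U$ into *cells*, and each basis relation lies in a product of two cells. A matrix or relation is *definable* if it is constant on every basis relation. Definable matrices are closed under linear combinations, products, transposition and entrywise operations. We use the following consequences.

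- All rows of a definable matrix between two cells have the same multiset of entries, and so do all columns.
- Distances and connectivity in a definable graph are definable. The classes of a definable equivalence relation on a cell have equal size.
- The orthogonal projector onto the column space of a definable matrix is definable. So are the spectral projectors of a symmetric definable matrix.

For a definable $R\subseteq C\times D$ between two cells, write $R(u)$ for the row of $u$, and call $|R(u)|/|D|$ the *density*. A basis relation, and each pair in it, is *minor* if its density is at most $1/2$.

A *quotient* $\Omega$ of a cell $C$ is the set of classes of a definable equivalence relation on $C$. A matrix with rows indexed by $\Omega$ is definable if it becomes definable when each row is repeated over its class. The *image* of a basis relation $s\subseteq C\times D$ is
$$\{(a,w)\in\Omega\times D:(u,w)\in s\text{ for some }u\in a\}.$$
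Images are definable, and every definable matrix on $\Omega\times D$ is constant on each image. The distinct images therefore partition $\Omega\times D$. We write $c(a,w)$ for the image containing $(a,w)$.

A *labelling coset* of a finite set is the orbit of one ordering under a permutation group, given by generators. We use Babai's canonical placement theorem in the following form (see [16] for this formulation).

**Theorem (Babai [3]).** *Given a colouring of the ordered pairs of an $m$-element set and a labelling coset of that set, one can compute a subcoset in time $\exp((\log m)^{O(1)})$ such that all its orderings give the same ordered colouring. The assignment of this subcoset commutes with isomorphisms of the input.*

Starting from all orderings gives a canonical form.

### Proof of Theorem 1

A *test* consists of a cell, a partition of that cell into at least two classes, and a function $I$ on the cell computed from $(c,x)$. The computation may abort. The test *succeeds* if it does not abort and $I(u)\ne I(u')$ whenever $u,u'$ lie in different classes.

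Rules A, B and C below each assign at most $n^6$ tests to a configuration. Every test runs in polynomial time, commutes with isomorphisms, and fails with probability at most $n^{-16}$. Each rule uses *all* choices of its parameters. Consequently its set of tests does not depend on $x$, and neither this set nor the success of a test depends on the names of the colours.

Start with the colouring of the vertex pairs of $G$ by equality, adjacency and non-adjacency. The marks are not included in this colouring. The following routine orders $U$ canonically or returns $\bot$.

1. Replace $c$ by its coherent refinement. If $|U|=1$, stop.
2. If the graph of minor pairs is disconnected, recurse on its components and concatenate them in the order of their canonical forms.
3. Otherwise, take the first of Rules A, B, C that supplies a test, and run all its tests. If one fails, return $\bot$. Name each class of each test by its least value of $I$, add these names to the vertex colours, and return to step 1.
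4. If no rule supplies a test, apply Lemma 8.

A failure in any recursive call gives the output $\bot$.

In step 2, a pair joining different components lies in the unique basis relation of density above $1/2$ between its cells. Its colour is thus determined by the cells, so the concatenation is canonical. Decompositions of this kind appear in [11, 17]. In step 3, the tests are listed in the order of the colours defining them. Every step commutes with isomorphisms, which proves assertions 1 and 2.

Step 2 increases the number of pieces, and step 3 increases the total number of cells. At most $3n$ configurations are therefore visited, which gives the time bound.

A successful step 3 replaces the cells by the common refinement of the partitions of all its tests. Hence, until a failure occurs, the configurations visited are determined by $G$ alone, up to renaming colours. We may take a union bound over this fixed collection. Including Lemma 8, the failure probability is at most
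$$3n\,(n^6\cdot n^{-16}+n^{-16})\le1/n.\qquad\square$$

### Refinement by counting

The *histogram* of a function $\phi$ on $U$ records the number of marked points having each value.

**Lemma 1.** *Suppose that $\phi$ takes at least $h$ values on $\{w:\phi(w)\ne\phi'(w)\}$. There is a set $J$ of $\lceil h/2\rceil$ points such that, conditional on any bits outside $J$, the histograms of $\phi$ and $\phi'$ agree with probability at most $n^{-50}$.*

*Proof.* Form a multigraph on the values, with an edge from $\phi(w)$ to $\phi'(w)$ whenever these differ. The histograms agree exactly when $x$ lies in the kernel of the signed incidence matrix. There are at least $h$ non-isolated vertices, so the rank is at least $h/2$. Let $J$ index $\lceil h/2\rceil$ independent columns. Given the other bits, at most one assignment on $J$ solves the system, and its probability is at most $(1-p)^{h/2}$. This last step is Odlyzko's argument [18]. $\square$

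Call two points $u,u'$ of a cell *similar* if $s(u)\ne s(u')$ for fewer than $h$ basis relations $s$.

**Rule A.** For each cell on which the similarity graph is disconnected, take its components as the classes, and let $I(u)$ be the histogram of $c(u,\cdot)$.

Rows of a basis relation have equal size, so $s(u)\ne s(u')$ implies $s(u)\setminus s(u')\ne\emptyset$. Lemma 1 therefore applies to every dissimilar pair, and the test fails with probability at most $n^{-48}$.

**Lemma 2.** *Suppose that Rule A supplies no test. For each cell $C$, at most $h^2$ basis relations with rows in $C$ are not full products of cells. Every component of a definable graph on $C$ has diameter at most $h^2$.*

*Proof.* Whether $s(u)=s(u')$ depends only on $c(u,u')$. Add the basis relations of similar pairs one at a time, keeping those that change the connected components. Each retained relation at least doubles the component size. Thus at most $\log_2n$ of them connect $C$.

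A basis relation that is not a full product has two different rows, so its rows differ across one of the retained relations. Each retained relation accounts for fewer than $h$ such basis relations. This proves the first assertion. The second follows because pairs at different distances have different colours. $\square$

From now on we assume the conclusions of Lemma 2.

### Selecting reference points

A *selector* is a definable matrix whose rows $f_a$ are unit vectors indexed by a quotient $\Omega$, and whose columns are indexed by a cell. It comes with a reflexive symmetric *conflict* relation on $\Omega$, and satisfies the following conditions.

- **(S1)** Every entry has absolute value at most $h^{-26}$.
- **(S2)** If $a\ne b$, then $\langle f_a,f_b\rangle\le1-h^{-7}$.
- **(S3)** If $a,b$ do not conflict, then $|\langle f_a,f_b\rangle|\le h^{-11}$.
- **(S4)** If $a_1,\dots,a_t$ are pairwise non-conflicting and $t\le h$, then $\sum_i|\langle f_{a_i},f_b\rangle|\le1+h^{-9}$ for every $b$.

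Condition (S1) implies $n\ge h^{52}$. All our selectors are scalar multiples of rational matrices of polynomial bit length. The next lemma provides (S2).

**Lemma 3.** *Given a definable matrix with unit rows indexed by a cell, one can compute a quotient with the following properties. The averages of the rows over its classes have a common norm of at least $0.9$. After normalization, they satisfy (S2).*

*Proof.* Join two rows if their distance is at most $1/(10h^3)$, and replace each row by the mean over its component. By Lemma 2, a row moves by at most $1/(10h)$. Repeat until nothing changes.

Each effective round at least doubles the classes of equal rows, so there are at most $\log_2n\le h$ rounds. The final rows are averages of the original rows over these classes, and their norm lies in $[0.9,1]$. Distinct rows are more than $1/(10h^3)$ apart. After normalization, their inner product is at most $1-1/(200h^6)\le1-h^{-7}$. $\square$

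Fix a selector. Suppose that each sequence $(a_1,\dots,a_{i-1})$ is assigned a set of *candidates*, independently of $x$, none of which conflicts with an entry of the sequence. A sequence is *legal* if each entry is a candidate for the preceding entries. It is *$\tau$-greedy* if it is legal and
$$\langle f_{a_i},x\rangle\ge\langle f_b,x\rangle-\tau$$
for every $i$ and every candidate $b$ at step $i$. *Greedy* means $0$-greedy. From now on, set $\tau=2h^{-25}$.

**Lemma 4.** *For each $t\le h$, the expected number of $2\tau$-greedy sequences of length $t$ is at most $3$.*

The proof adapts to adaptively chosen sequences the shifting proof [19] of the isolation lemma [20].

*Proof.* Fix a legal sequence $\mathbf a=(a_1,\dots,a_t)$. Put
$$\beta_i=\frac{h+1-i}{h},\qquad g=h^{-4}\sum_{i=1}^t\beta_if_{a_i}.$$
Then $\|g\|_2\le h^{-3}$ and $\|g\|_\infty\le h^{-29}$.

Let $b\ne a_i$ be a candidate at step $i$, and write $\kappa_l=\langle f_{a_l},f_b\rangle$. Apply (S3) to the terms with $l<i$, (S4) to those with $l>i$, and then (S2). This gives
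$$\sum_l\beta_l\kappa_l\le h^{-10}+\beta_i\kappa_i+\Big(\beta_i-\frac1h\Big)(1+h^{-9}-|\kappa_i|)\le\beta_i-h^{-8}+h^{-9}+h^{-10}.$$
The corresponding sum for $a_i$ is at least $\beta_i-h^{-10}$. Therefore
$$\langle f_{a_i}-f_b,g\rangle\ge h^{-13}. \tag{2}$$

Let $x'$ have independent bits with means $p+g_w$, where $g_w=0$ outside the column cell. Couple $x'$ with $x$ independently in each coordinate, so that $\Pr[x'_w\ne x_w]=|g_w|$.

For any row $b$, the variable $\langle f_b,x'-x\rangle$ has mean $\langle f_b,g\rangle$ and variance at most $h^{-29}$. Its summands are bounded by $h^{-26}$. By Bernstein's inequality, all these variables lie within $h^{-13}/4$ of their means, except with probability $e^{-\Omega(h^3)}$.

Let $\mathcal U_{\mathbf a}$ be the set of bit vectors for which every $a_i$ is the unique maximizing candidate. Since $2\tau\le h^{-13}/4$, inequality (2) gives
$$\Pr[\mathbf a\text{ is }2\tau\text{-greedy for }x]\le\Pr[x'\in\mathcal U_{\mathbf a}]+e^{-\Omega(h^3)}.$$

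Now consider the logarithm of the likelihood ratio of the law of $x'$ to that of $x$, evaluated at $x'$. It is a sum of independent terms bounded in absolute value by $2h|g_w|$. Its mean is at most $\sum_wg_w^2/(p(1-p))\le2h^{-5}$. By Hoeffding's inequality, it exceeds $1$ with probability $e^{-\Omega(h^4)}$. Hence
$$\Pr[\mathbf a\text{ is }2\tau\text{-greedy for }x]\le e\Pr[x\in\mathcal U_{\mathbf a}]+e^{-\Omega(h^3)}.$$
The sets $\mathcal U_{\mathbf a}$ are disjoint, and there are at most $n^h\le e^{h^2}$ sequences. Summing proves the lemma. $\square$

We now turn a selector into a test. Let $R\subseteq C\times D$ be a minor basis relation with rows of size $d$. Let $\gamma$ be the largest fraction of $\Omega$ that conflicts with one element. The selector *cuts* $R$ if, for every $u\in C$ and every $P\subseteq R(u)$ with $|P|\ge d/(2h^3)$,
$$\Pr_{a\in\Omega}[\,c(a,\cdot)\text{ is nonconstant on }P\,]>h\gamma. \tag{3}$$

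**Lemma 5.** *A selector that cuts $R$ gives a polynomial-time test on $C$ with failure probability at most $n^{-16}$.*

*Proof.* Call $u,v\in C$ *near* if $|R(u)\setminus R(v)|<d/(2h^2)$, and *far* otherwise. The average of $|R(u)\setminus R(v)|$ over $v$ is at least $d/2$, because $R$ is minor. By the diameter bound in Lemma 2, the near graph is disconnected. Its components are the classes of the test. This use of distinguishing sets and diameter follows [21].

For a far pair $(u,v)$, put $W=R(u)\setminus R(v)$. Associate with a sequence $\mathbf a$ the function
$$\phi_{u,\mathbf a}(w)=\big(c(u,w),c(a_1,w),\dots,c(a_t,w)\big).$$
Call $\mathbf a$ *complete* if this function takes at least $h$ values on $W$. A complete sequence has no candidates. For an incomplete sequence, the candidates are the elements that conflict with no previous entry and increase the number of values on $W$. Legal sequences have length at most $h$.

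An incomplete sequence has a level set $P\subseteq W$ of size at least $|W|/h\ge d/(2h^3)$. By (3), it has a candidate. Thus a complete greedy sequence always exists.

Enumerate the greedy sequences for every far pair, aborting if some pair has more than $n^{20}$ nonempty ones. Let $I(u)$ be the set of histograms of $\phi_{u,\mathbf a}$, over all $v$ far from $u$ and all complete greedy sequences for $(u,v)$.

For each far pair, Lemma 4 bounds the expected number of nonempty $2\tau$-greedy sequences by $3h\le n$. Let $\mathcal E$ be the event that all these numbers are at most $n^{20}$. Markov's inequality gives $\Pr[\mathcal E]\ge1-n^{-17}$, and on $\mathcal E$ the computation does not abort.

Suppose that $u,u'$ lie in different classes and $I(u)=I(u')$. Then a complete greedy sequence $\mathbf a$ for $(u,u')$ has the same histogram as a complete greedy sequence $\mathbf a'$ for some far pair $(u',v')$.

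Fix $u,u',v'$ and complete legal sequences $\mathbf a,\mathbf a'$ for these pairs. On $R(u)\setminus R(u')$, the functions $\phi_{u,\mathbf a}$ and $\phi_{u',\mathbf a'}$ differ in their first coordinate. Lemma 1 therefore supplies a set $J$. Define two events:

- $A$: the event $\mathcal E$ holds, both sequences are greedy, and their histograms agree;
- $A^*$: both sequences are $\tau$-greedy, and $(u',v')$ has at most $n^{20}$ nonempty $\tau$-greedy sequences.

Changing the bits in $J$ changes any difference $\langle f_a-f_b,x\rangle$ by at most $\tau$. Condition on the bits outside $J$. If $A$ is then possible, $A^*$ is certain. Lemma 1 consequently gives $\Pr[A]\le n^{-50}\Pr[A^*]$.

The sum of $\Pr[A^*]$ over $\mathbf a,\mathbf a'$ is at most $n^{20}$ times the expected number of $\tau$-greedy sequences for $(u,u')$. It is therefore at most $n^{21}$. Summing over $u,u',v'$ bounds the failure probability by $n^{-17}+n^{3+21-50}\le n^{-16}$. $\square$

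### Sparse relations

Set
$$T=h^{52},\qquad Q=h^{33}.$$
Let $s$ be a basis relation with row cell $C_0$, row size $d_0\ge T$, and density at most $1/Q$. Apply Lemma 3 to $s/\sqrt{d_0}$, obtaining a quotient $\Omega$.

The averaged matrix is constant on the image $S$ of $s$ and zero elsewhere. Averaging preserves row sums, so its squared row norm is $d_0/|S(a)|$. Thus $d_0\le|S(a)|\le2d_0$, and $S$ has density $\nu\le2/Q$.

The normalized indicators of the sets $S(a)$ satisfy (S1) and (S2). Let $a,b$ conflict when $|S(a)\cap S(b)|>h^{-11}|S(a)|$. This gives (S3), and (S4) follows from
$$\sum_i|S(b)\cap S(a_i)|\le|S(b)|+\sum_{i<l}|S(a_i)\cap S(a_l)|.$$
We have obtained a selector, and Markov's inequality gives $\gamma\le h^{11}\nu$.

Let $S'\subseteq\Omega\times D$ be any image, of density $\nu'$, and let $R\subseteq C\times D$ be a minor basis relation. Write $\theta(R,S')$ for the density of
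$$\{(u,a):R(u)\cap S'(a)\ne\emptyset\}.$$

**Rule B.** For every choice of $s,S',R$ with $\theta(R,S')\ge h^{16}\max(\nu,\nu')$, use the test of Lemma 5.

To justify the rule, we verify (3). The matrix
$$k(u,w)=\mathbb E_{a\in\Omega}\frac{1[w\in S'(a)]}{\max(1,|S'(a)\cap R(u)|)}$$
is definable and hence constant on $R$. Its sum over $w\in R(u)$ is $\theta=\theta(R,S')$. Its sum over $P\subseteq R(u)$ is at most the probability that $S'(a)$ meets $P$.

For the sets $P$ in (3), this probability is therefore at least $\theta/(2h^3)$. The probability that $S'(a)$ contains $P$ is at most $\nu'$. Thus $c(a,\cdot)$ is nonconstant on $P$ with probability at least
$$\theta/(2h^3)-\nu'>h^{12}\nu\ge h\gamma .$$

**Lemma 6.** *Suppose that the graph of minor pairs is connected and Rules A and B supply no test. Then every basis relation of density at most $1/Q$ has rows and columns of size less than $T$.*

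*Proof.* Otherwise, transposing if necessary, we obtain $s$, $C_0$, $\Omega$ and $\nu$ as above. For $a\in\Omega$, let $F(a)$ be the set of points that form a minor pair with some member of $a$. It is nonempty, because the diagonal of $C_0$ is minor.

The membership relation between $\Omega$ and $C_0$ is the image of the diagonal. Its density is $1/|\Omega|\le\nu$. Taking it as $S'$ in Rule B shows that the image of every minor basis relation with rows in $C_0$ has density below $h^{16}\nu$. By Lemma 2, $F(a)$ contains at most a fraction $h^{18}\nu<1$ of $C_0$.

Let $w\in F(a)$, and let $(u,w)$ belong to a minor basis relation $R$. The image $S'$ containing $(a,w)$ has density below $h^{16}\nu$. Since Rule B supplies no test,
$$\theta(R,S')<h^{32}\nu\le1/2 .$$
For $z\in a$, the pair $(u,z)$ thus lies in a definable relation of density at most $1/2$. It is minor, so $u\in F(a)$.

Hence $F(a)$ is a nonempty proper set with no minor pair leaving it. This contradicts connectivity. $\square$

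### Dense relations

Assume the conclusion of Lemma 6. Call a basis relation, and each pair in it, *light* if its density is at most $1/Q$, and *heavy* otherwise.

Let $u$ lie in a cell $C$ with $|C|\ge QT^4$. A light relation changes cell size by a factor of at most $T$. The composition of two light relations starting at $C$ therefore has rows of size below $T^2$ in a cell of size at least $|C|/T^2$. All its pairs are light. Consequently the light neighbours of $u$, which include $u$, form a connected component of the light graph. By Lemma 2, this component has at most $h^2T$ points and meets at most $h^2$ cells.

A *gadget* is a light component that meets a cell of size at least $h^{700}$. A cell is *large* if it meets a gadget, and *small* otherwise. Large cells are covered by gadgets and have size at least $h^{648}$. Small cells have size below $h^{700}$. Gadgets that meet a common cell meet the same set of cells, which we call a *family*.

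We divide each cell into *blocks*. In a small cell, the blocks are singletons. In a large cell $D$, take the common refinement of the partitions into connected components given by the heavy basis relations in $D\times D$.

Each of these partitions has fewer than $Q$ classes. The common refinement of two definable partitions with fewer than $Q$ classes has classes of size above $|D|/Q^2>h^2T$. Its equivalence relation therefore contains a heavy relation, so it again has fewer than $Q$ classes. Thus $D$ has fewer than $Q$ blocks. Also,

$$\text{classes of a definable equivalence on }D\text{ are unions of blocks if their size exceeds }h^2T. \tag{4}$$

For a heavy basis relation $s\subseteq C\times D$ with $D$ large, define a matrix $B_s$ as follows. It is zero on light pairs. On a heavy pair, it equals the indicator of $s$ minus the mean of that indicator over the heavy pairs in the same product of blocks. This matrix is definable and sums to zero on every product of blocks.

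**Lemma 7.** *If $B_s\ne0$, one can construct from $s$, in polynomial time, a selector whose column cell is $C$ or $D$. It cuts every heavy minor basis relation with that column cell, and at least one such relation exists.*

*Proof.* Put $B=B_s$ and $\mu=h^{250}$. We first construct a definable matrix $f$ with unit rows, with row cell $C^*$, such that
$$\max_{u,w}|f_{uw}|\le h^{-27},\qquad\|f\|_{\rm op}^2\le|C^*|/\mu. \tag{5}$$

Let $Z_1$ be spanned by the constant functions on $D$ and the eigenspaces of $B^{\mathsf T}B$ of dimension below $\mu$. The definable matrices on $D$ form an algebra of dimension at most $h^2$. There are thus at most $h^2$ eigenspaces, and $\dim Z_1\le h^2\mu$.

Let $Z_{j+1}$ be spanned by the pointwise products of members of $Z_j$ and $Z_1$, as in the absolute bound for spherical codes [22]. This space is the column space of the entrywise product of their projectors. All the $Z_j$ therefore have definable projectors. They are rational and computable in polynomial time: $Z_1$ comes from the square-free factorization of the characteristic polynomial, and the increasing chain stabilizes within $n$ steps.

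Suppose that some $Z_j$ has dimension at least $\mu$. The first such space has dimension $r\le h^2\mu^2$. Its projector has constant diagonal $r/|D|$. After its rows are normalized, its entries have absolute value at most $\sqrt{r/|D|}$, and its squared operator norm is $|D|/r$. This gives (5).

Otherwise, the chain stabilizes at an algebra of functions of dimension below $\mu$. Such an algebra consists of the functions constant on the classes of a definable equivalence with fewer than $\mu$ classes. By (4), every member of $Z_1$ is constant on blocks.

In this case, if $C$ is large, repeat the construction on $C$ with $BB^{\mathsf T}$. If $C$ is small, every function on it is constant on blocks.

Suppose that neither construction has produced $f$. The largest singular value of $B$ must then have multiplicity at least $\mu$. Otherwise its left and right singular vectors would both be constant on blocks, and the zero block sums would force $B=0$. Take $f$ to be $B$ with normalized rows. The multiplicity gives the operator bound in (5). Each nonzero value occurs more than $|D|/Q$ times in a row, which gives the entry bound.

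Now apply Lemma 3 to $f$. With its rows repeated over $C^*$, the resulting normalized matrix satisfies $\|f\|_{\rm op}^2\le2|C^*|/\mu$, as well as (S1) and (S2). For a heavy pair $(u,v)$ in $C^*$, definability gives
$$\frac{|C^*|}{Q}\langle f_u,f_v\rangle^2\le\sum_{z\in C^*}\langle f_u,f_z\rangle^2\le\frac{2|C^*|}{\mu}.$$
Hence $|\langle f_u,f_v\rangle|\le h^{-11}$.

By (5), $|C^*|\ge\mu\ge QT^4$, so the light components meeting $C^*$ have at most $h^2T$ points. Each class of equal rows lies in one such component. Let two classes conflict when they lie in the same component. This proves (S3). It also proves (S4), because a class shares its component with at most one of any pairwise non-conflicting $a_1,\dots,a_t$. Moreover, $\gamma\le h^2T/\mu$.

Let $R$ be a heavy minor basis relation with the same column cell as $f$. A set $P$ as in (3) occupies a fraction at least $1/(2h^3Q)$ of that cell. Since the columns of $f$ have equal norm,
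$$\mathbb E_a\|f_a|_P\|_2^2\ge1/(2h^3Q).$$
The rows that are constant on $P$ contribute at most $\mathbb E_a\langle f_a,1_P\rangle^2/|P|\le2/\mu$. Every row has norm one, so the fraction that are nonconstant on $P$ is at least
$$1/(2h^3Q)-2/\mu>h\gamma .$$
For each such row, $c(a,\cdot)$ is nonconstant on $P$. This proves (3).

Finally, $B\ne0$ implies that $C\times D$ contains at least two heavy basis relations. One is minor, and it or its transpose has the required column cell. $\square$

**Rule C.** For every $s$ with $B_s\ne0$, and every heavy minor basis relation $R$ with the column cell given by Lemma 7, use the test of Lemma 5.

### Terminal configurations

**Lemma 8.** *Suppose that the graph of minor pairs is connected and none of Rules A, B, C supplies a test. Then $(U,c,x)$ can be canonically ordered in time $n^{O(1)}\exp((\log h)^{O(1)})$, except on an event of probability at most $n^{-16}$. This event is isomorphism invariant and does not depend on the names of the colours.*

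*Proof.* By Lemma 7, every $B_s$ is zero. Thus, unless two points lie in the same gadget, the colour of their pair is determined by their blocks. Record these colours in a coloured complete digraph on the blocks. Also record the cell of each block, and the bit of each point in a small cell. Call the result the *block structure*.

The marked configuration is determined by the block structure together with the multiset of gadgets, where each gadget retains its pair colours, its bits, and the block of each point.

Consider one family. It has $k\le h^2Q$ blocks, each of size at least $h^{615}$. Call an ordering of these blocks *admissible* if it lists the cells in colour order and, within each cell, lists the blocks by nondecreasing number of marks.

The numbers of marks are independent binomial variables, each with maximum point probability at most $h^{-100}$. Reveal them in any fixed order. The number of admissible orderings is
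$$\prod_{i=1}^k\big(1+\#\{l<i:\text{blocks }l,i\text{ have the same cell and count}\}\big).$$
Its expectation is at most $(1+kh^{-100})^k\le2$. Return $\bot$ if any family has more than $n^{20}$ admissible orderings. This has probability at most $2n^{-19}$.

For each admissible ordering, label the points of each gadget by the positions of their blocks, and canonize the gadget using Babai's theorem. Gadgets have at most $h^{54}$ points. Call the sorted list of these canonical forms the *signature* of the ordering.

A signature determines the number of marks in each numbered block. The admissible orderings with least signature therefore form a labelling coset. Its group consists of the cell-preserving permutations of blocks that preserve the multiset of gadget types.

Take the product of these cosets over the families and of the full labelling cosets of the small cells. Listing cells in colour order, we obtain a canonical labelling coset for all blocks.

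Process the pairs of cells in colour order, in the manner of Babai and Luks [23]. For each pair:

1. Restrict the current coset to the blocks of the two cells. There are at most $2h^{700}$ of them.
2. Apply Babai's theorem to the block structure on this set.
3. Retain the preimage of the resulting subcoset.

Restrictions and preimages of permutation cosets are computable in polynomial time [24]. At the end, all remaining orderings give the same ordered block structure and the same signatures, and these data are canonical.

Choose any remaining ordering. List the points of the small cells accordingly. Then take the families in order of their least cell colour, and list the gadgets of each by their canonical forms, with each gadget in its canonical order. The ordered marked configuration is determined by the canonical data, so this is a canonical ordering. $\square$
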